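# Matched pairs and a phase transition in the partial linear model with irregular residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=W\beta+\eta(X)+\varepsilon$, where $X$ is scalar, $W$ is bounded, the random design is regular, $\eta$ is Hölder of order $s\in(1/2,1]$, and $\varepsilon$ is independent of $(W,X)$ with law $G$. We drop the assumption of finite Fisher information and prove a minimax lower bound for $\beta$ that holds for every $G$. Suppose further that $G$ is piecewise monotone (for instance, unimodal) and that its squared Hellinger modulus under shifts of size $r$ is $r^{\gamma+o(1)}$. Then the minimax rate is $n^{-\kappa+o(1)}$, where

$$\kappa=\max\Big\{\frac{2s+1}{2+2s\gamma},\ \frac{2s}{1+2s\gamma}\Big\}.$$

The two branches cross at the rate $1/n$. Beyond that point the optimal rate comes from a few pairs of observations whose $X$-values are unusually close. One confidence interval attains the rate for each such $G$, without knowledge of $G$ or $s$ and without moment or symmetry conditions.

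## 1. Introduction

Let $(W_i,X_i,Y_i)$, $i=1,\dots,n$, be independent observations from the model

$$Y=W\beta+\eta(X)+\varepsilon. \tag{1}$$

Here $(W,X)$ takes values in $[0,1]^2$, the function $\eta$ is unknown, and the residual $\varepsilon$ is independent of $(W,X)$ with law $G$. We ask how accurately $\beta$ can be estimated, and how the answer depends on $G$.

For residuals with finite variance, least squares gives $\sqrt n$-consistent estimators [Robinson (1988), Chen (1988)], and Cuzick (1992) and Schick (1993) attain the information bound. Bhattacharya and Zhao (1997) removed the moment condition for symmetric residuals, starting from an M-estimator built on pairs with nearly equal $X$-values. They sought optimal inference for arbitrary residuals, but their theory requires a density $g$ with finite Fisher information $I(g)$. The effective information is then $E[\operatorname{Var}(W|X)]I(g)$, so ignorance of $\eta$ costs only a constant factor. Uniform, exponential and zero-inflated residuals all fall outside this theory.

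Irregular residuals are well understood in parametric models. For the classical singularities, if a shift of size $r$ moves $G$ by a squared Hellinger distance of order $r^\gamma$, the optimal rate is $n^{-1/\gamma}$. See Ibragimov and Has'minskii (1981), and Smith (1994) for regression. Adaptation to an unknown irregular law in location and linear models is studied by Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026). Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014) estimate a regression function under one-sided residuals.

The closest earlier results concern linear functionals of a support boundary, for which the optimal rate is $n^{-(2s+1)/(2s+2)}$ [Korostelev and Tsybakov (1993), Reiß and Selk (2017)]. Castillo and Cator (2011) also found semiparametric rates slower than parametric ones, for the shift of an irregular signal.

Put

$$\kappa_1=\frac{2s+1}{2+2s\gamma},\qquad \kappa_2=\frac{2s}{1+2s\gamma},\qquad \kappa=\max(\kappa_1,\kappa_2). \tag{2}$$

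Our main result is that the minimax rate in (1) is $n^{-\kappa+o(1)}$, whether or not $G$ is known. It assumes that $\eta$ is Hölder of order $s\in(1/2,1]$, that the design satisfies Condition A2 below, and that $G$ is a fixed piecewise monotone law with Hellinger index $\gamma$. The shape condition can be dropped if $G$ has an atom. It can also be dropped if $\kappa_1\ge\kappa_2$ and $G$ has moments of all orders. For Lipschitz $\eta$ the rates are as follows, up to factors $n^{o(1)}$.

| Residual law | $\gamma$ | Rate |
|---|---|---|
| finite Fisher information | $2$ | $n^{-1/2}$ |
| uniform, exponential, Pareto | $1$ | $n^{-3/4}$ |
| $\chi^2_1$ | $1/2$ | $n^{-1}$ |
| gamma with shape $1/4$ | $1/4$ | $n^{-4/3}$ |
| any law with an atom | $0$ | $n^{-2}$ |

Since $\kappa<1/\gamma$ for $0<\gamma<2$, the unknown $\eta$ now costs a power of $n$. At $\gamma=1$ the exponent $\kappa_1$ is the one known for boundary functionals. However, $\kappa_1$ stops being optimal when $\gamma<1-1/(2s)$. There a redescending form of bandwidth matching, with a bandwidth far below the typical spacing $1/n$, is faster and is minimax.

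Such close pairs are known to help in rough problems whose rates are slower than $n^{-1/2}$ [Robins, Li, Tchetgen and van der Vaart (2008), Shen, Gao, Witten and Han (2020)]. Here they govern the rates faster than $1/n$.

The argument has three parts.

1. Section 2 gives a finite-sample lower bound for every $G$. It reduces the problem to the prediction of one response from the others.
2. Section 3 constructs bandwidth-matched tests whose level does not depend on $G$ or $\eta$. Close pairs give the exponent $\kappa_2$.
3. Section 4 estimates a score function from half of the data. This gives the exponent $\kappa_1$.

Section 5 combines these into one estimator, which remains efficient under the conditions of Bhattacharya and Zhao. Three lemmas are proved in the Appendix.

## 2. Lower bound for an arbitrary residual distribution

Let $d(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be the Hellinger distance, and let $P_u$ be $P$ shifted by $u$. Define

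$$\Omega_P(r)=\sup_{|u|\le r}d^2(P,P_u),\qquad \Omega=\Omega_G .$$

The function $\Omega_P$ is nondecreasing and satisfies $\Omega_P(kr)\le\lceil k\rceil^2\Omega_P(r)$. Convolving $P$ with another law does not increase it. We write $\lesssim$ and $\asymp$ for inequalities and equalities up to constant factors.

**Condition A1.** $(\beta,\eta)$ belongs to $\Theta=\Theta(s,L)$, where $1/2<s\le1$. That is, $|\beta|\le L$, $\sup|\eta|\le L$ and $|\eta(x)-\eta(x')|\le L|x-x'|^s$.

**Condition A2.** (a) $X$ has a density $f_0$ bounded away from $0$ and $\infty$.
(b) $q(x)=E(W|X=x)$ is Lipschitz, with constant $L_q$.
(c) $Ev(X)>0$, where $v(x)=\operatorname{Var}(W|X=x)$.

**Condition A3.** $G$ has *index* $\gamma$, meaning that $\Omega(r)=r^{\gamma+o(1)}$ as $r\downarrow0$.

**Remark 1.** Necessarily $0\le\gamma\le2$. Finite Fisher information gives $\gamma=2$, and an atom gives $\gamma=0$. An otherwise regular density has index $1$ if it has a jump, and index $\gamma<1$ if it has a pole of the form $|t|^{\gamma-1}$.

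The part of the effective information is played by

$$\mathcal I_n(r)=\frac{n\,\Omega(r)A(r)}{r^2},\qquad A(r)=\min\{1,\ nr^{1/s}\Omega(r)\}. \tag{3}$$

Informally, a fraction $\Omega(r)$ of the observations is sensitive to shifts of size $r$. Such an observation is useful only if another one lies within distance $r^{1/s}$ and fixes $\eta$ to that accuracy. This happens with probability about $A(r)$.

**Theorem 1.** *Suppose that Condition A2 holds. There is an $n_0$, not depending on $G$, with the following property. If $n\ge n_0$, $G$ is any law, $t\ge n^{-3}$ and*

$$t^2\max\Big\{n,\ \sup_{t\le r\le1}\mathcal I_n(r)\Big\}\le(\log n)^{-10}, \tag{4}$$

*then every estimator $\hat\beta$, even one that uses $G$ and the law of $(W,X)$, satisfies*

$$\sup_{\Theta}P(|\hat\beta-\beta|\ge t/2)\ge1/3 .$$

*Under Condition A3, for each $\zeta\in(0,1]$, the value $t=n^{-\kappa-\zeta}$ satisfies (4) for all large $n$.*

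For a law $P$ with density $p$, let $\mu_P$ be the symmetric law with characteristic function $u\mapsto\int\sqrt{p(y)p(y+u)}\,dy$. Its density is the normalized squared modulus of the Fourier transform of $\sqrt p$. We have $d^2(P,P_u)=2\int(1-\cos u\omega)\,d\mu_P(\omega)$. Since $1-x^{-1}\sin x\gtrsim\min(1,x^2)$, it follows that

$$\Omega_P(r)\lesssim\int\min(1,r^2\omega^2)\,d\mu_P(\omega)\lesssim\frac1r\int_0^rd^2(P,P_u)\,du\le\Omega_P(r). \tag{5}$$

The proof uses two lemmas. The first shows that Hellinger moduli multiply under convolution, scale by scale.

**Lemma 2.1.** *Let $G,\Pi$ be any laws, let $0<\sigma\le t$, and put $P=G*\Pi*\mathcal N(0,\sigma^2)$. Then, with an absolute constant,*

$$\Omega_P(t)\lesssim\Big(1+\log\frac t\sigma\Big)\int_\sigma^\infty\min\Big(1,\frac{t^2}{u^2}\Big)\Omega_G(u)\,\Omega_\Pi(u)\,\frac{du}u .$$

The second bounds the modulus of a posterior law. A sum can be shifted by shifting any one of its terms, and the lemma lets us choose that term separately at each frequency.

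**Lemma 2.2.** *Let $\theta_l\sim\mathcal N(0,\sigma_l^2)$, $0\le l\le J$, and let $Z_k=\sum_lc_{kl}\theta_l+e_k$ for finitely many $k$. Here the $e_k$ have an absolutely continuous law $P$, and all $\theta_l,e_k$ are independent. Let $\Pi$ be the conditional law of $\sum_l\theta_l$ given $(Z_k)$. Put*

$$K_l=U_l+\sum_kc_{kl}\,\omega_k,$$

*where $U_l\sim\mathcal N(0,1/(4\sigma_l^2))$ and $\omega_k\sim\mu_P$ are all independent. If the index $\hat l$ is a measurable function of the differences $K_l-K_0$, then*

$$E\,d^2(\Pi,\Pi_u)\le2E\{1-\cos(uK_{\hat l})\}.$$

**Proof of Theorem 1.** The constants in Steps 1–4 do not depend on $G$.

*Step 1: the prior.* Let $J=\lceil6\log_2n\rceil$, $\ell_l=2^{-l}$ and $r_l=\ell_l^s$. Let $\phi(x)=\cos(\pi x/2)1\{|x|\le1\}$, so that $\sum_j\phi^2(x-j)=1$. With independent standard normal $\xi_{lj}$, put

$$\eta(x)=(\log n)^{-2}\sum_{l=0}^{J+1}\sum_{j=0}^{2^l}r_l\,\xi_{lj}\,\phi(x/\ell_l-j).$$

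Its Hölder norm is $\lesssim J(\log n)^{-2}\max|\xi_{lj}|=o_P(1)$. By (4), $t\le n^{-1/2}$. So both $(0,\eta)$ and $(t,\eta-tq)$ lie in $\Theta$ with probability tending to one. It suffices to show that the total variation distance between the two resulting mixtures tends to zero.

Except on an event of probability $O(n^{-4})$, the $X_i$ are more than $\ell_J$ apart. Level $J+1$ then contributes independent $\mathcal N(0,\sigma^2)$ variables to the responses, where $\sigma=r_{J+1}(\log n)^{-2}\le t$. We may therefore delete that level and replace $G$ by $\tilde G=G*\mathcal N(0,\sigma^2)$. Call the two mixtures so obtained $Q^0$ and $Q^t$.

*Step 2: reduction to one response.* Condition on the $X_i$. Let $F^2$ be the density of $(Y_1,\dots,Y_n)$ under $Q^0$. Let $\mu$ be the law on $\mathbb R^n$ with characteristic function $z\mapsto\int F(y)F(y+z)\,dy$.

Under $Q^t$, each $Y_i$ is shifted by $t\{W_i-q(X_i)\}$. The variables $W_i-q(X_i)$ are independent, centered and bounded by one, so their characteristic functions satisfy $|1-\varphi_i(z)|\le\min(2,z^2/2)$. The conditional squared Hellinger distance is therefore

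$$2\int\Big\{1-\prod_i\varphi_i(t\omega_i)\Big\}d\mu(\omega)\lesssim\sum_i\int\min(1,t^2\omega_i^2)\,d\mu(\omega).$$

As in (5), the $i$th term is at most a constant times the average, over $u\in[0,t]$, of the squared distance produced by shifting $Y_i$ alone by $u$.

That distance cannot decrease if further variables are revealed. Reveal all the $\xi_{lj}$ except, at each level $l\le J$, the one whose node $j_l\ell_l$ is nearest to $X_i$. Let $\theta_l$ be the contribution of this hidden coefficient to $\eta(X_i)$. Let $\Pi$ be the conditional law of $\sum_l\theta_l$ given the $X_k$, the revealed coefficients and $(Y_k)_{k\ne i}$. Averaging over the design gives

$$d^2(Q^0,Q^t)\lesssim n\,E\,\Omega_{\tilde G*\Pi}(t). \tag{6}$$

*Step 3: the posterior.* Apply Lemma 2.2 with $P=\tilde G$ and

$$c_{kl}=\phi(X_k/\ell_l-j_l)\big/\phi(X_i/\ell_l-j_l),\qquad k\ne i.$$

Here $\sigma_l\asymp r_l(\log n)^{-2}$ and $0\le c_{kl}\le\sqrt2$. The expected number of $k$ with $c_{kl}\ne0$ is $\lesssim n\ell_l$.

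Put $z_l=(\log n)^3/r_l$. For large $n$ we have $P(|U_l|>z_l/2)\le n^{-11}$. Truncate the symmetric variables $\omega_k$ at $z_l$, and use Chebyshev's inequality and (5). After averaging over the design,

$$P\Big(\Big|\sum_kc_{kl}\omega_k\Big|>z_l/2\Big)\lesssim n\ell_l\,E\min(1,\omega_1^2/z_l^2)\lesssim n\ell_l\,\Omega(r_l).$$

We choose $\hat l$ by the rule of Lepski (1990): it is the smallest $l$ such that $|K_l-K_m|\le2z_m$ for all $m>l$. If $|K_m|\le z_m$ for all $m\ge l$, then $\hat l\le l$ and $|K_{\hat l}|\le3z_l$. Summing the preceding bounds over $m\ge l$ gives

$$P(|K_{\hat l}|>3z_l)\lesssim A(r_l)+n^{-10}.$$

Split the range of $|K_{\hat l}|$ at the points $3z_l$, and note that $z_{l+1}\le2z_l$ and $A(r_J)\lesssim n^{-5}$. Lemma 2.2 and (5) then yield

$$E\,\Omega_\Pi(u)\lesssim(\log n)^6\Big\{u^2+\sum_{l=0}^J\min\Big(1,\frac{u^2}{r_l^2}\Big)A(r_l)\Big\}+n^{-5}. \tag{7}$$

*Step 4: conclusion.* Since $\Omega$ and $A$ are nondecreasing, for $u,r\le1$ we have

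$$n\min\Big(1,\frac{t^2}{u^2}\Big)\Omega(u)\min\Big(1,\frac{u^2}{r^2}\Big)A(r)\le t^2\,\mathcal I_n\big(\max(t,u,r)\big).$$

Insert (7) in Lemma 2.1 for $u\le1$, and use $\Omega_G\Omega_\Pi\le4$ for $u>1$. By (6),

$$d^2(Q^0,Q^t)\lesssim(\log n)^9\,t^2\max\Big\{n,\sup_{t\le r\le1}\mathcal I_n(r)\Big\}+n^{-3}.$$

This tends to zero by (4), which proves the first assertion.

Now assume Condition A3 and put

$$h=n^{-s/(1+s\gamma)},\qquad\text{so that}\quad nh^{\gamma}=h^{-1/s},\quad nh^{\gamma-2}=n^{2\kappa_1}. \tag{8}$$

Uniformly in $n^{-3}\le r\le1$,

$$\mathcal I_n(r)\le n^{o(1)}\min\{nr^{\gamma-2},\ n^2r^{2\gamma+1/s-2}\}.$$

The first expression is at most $n^{2\kappa_1}$ for $r\ge h$. The second is monotone in $r$ and equals $n^{2\kappa_1}$ at $r=h$. Also $\kappa_1\ge1/2$. So the left side of (4) is at most $n^{o(1)}\max\{t^2n^{2\kappa_1},\,n^2t^{2\gamma+1/s}\}$. For $t=n^{-\kappa-\zeta}$ this tends to zero polynomially fast. $\square$

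## 3. Bandwidth-matched tests for $\beta$

Put $\lambda=(\log n)^2$ and $N=2^{\lceil\lambda\rceil}$. We reserve the first half of the sample for Section 4.

Let $\ell\in[n^{-2},n^{-1/2}]$ be a power of 2, and divide $[0,1]$ into intervals of length $\ell$. Within each interval, pair off the observations of the second half in order of their indices. If their number is odd, leave out the last. Let $\ell_*$ be the largest of these bandwidths.

A *score* is a function $c(x,y,x',y')$ that is bounded by 2 and has Lipschitz constant $2N$ in each of $y,y'$. It may depend on the first half of the sample. Write $R_i(b)=Y_i-bW_i$ and $c_{ij}(b)=c(X_i,R_i(b),X_j,R_j(b))$. Summing over the pairs $(i,j)$, define

$$S(b)=\sum(W_i-W_j)\,c_{ij}(b),\qquad V(b)=\sum c_{ij}^2(b).$$

The test $(\ell,c)$ rejects $b$ if $|S(b)|>\lambda\{1+V(b)\}^{1/2}$.

The statistic $S$ is a version of the estimating function of Bhattacharya and Zhao (1997) on disjoint pairs. As in randomization inference [Rosenbaum (2002)], we calibrate it by the randomness of $W$ alone.

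We use two kinds of tests. Let $\chi_r(z)=\max\{-1,\min(1,z/r)\}$ and $\chi_\infty=0$. The first kind combines every bandwidth $\ell$ with the scores

$$c=\chi_\rho(y-y')-\chi_r(y-y'), \tag{9}$$

where $\rho<r$ are powers of 2 in $[n^{-3},n^2]$ and $r=\infty$ is also allowed. The second kind is defined in (12). For large $n$ there are at most $N^3$ tests in all.

Let $\mathcal C_n$ be the smallest closed interval containing every $b\in[-n,n]$ that no test rejects. If there is no such $b$, put $\mathcal C_n=\{0\}$. The construction uses no knowledge of $G$, $s$, $L$ or the design.

**Theorem 2.** *For all $n$ larger than an absolute constant, if $|\beta|\le n$ and $q$ has Lipschitz constant $L_q\le\lambda/2$, then for every $G$ and every measurable $\eta$,*

$$P(\beta\notin\mathcal C_n)\le P(\text{some test rejects }\beta)\le2N^3e^{-\lambda^2/4}\to0 .$$

**Proof.** Condition on the first half of the sample and on all $X_i,\varepsilon_i$. The pairs and the $c_{ij}(\beta)$ are then fixed, and the remaining $W_i$ are independent with means $q(X_i)$. We have

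$$\sum\{q(X_i)-q(X_j)\}^2\le nL_q^2\ell^2\le L_q^2. \tag{10}$$

So the conditional mean of $S(\beta)$ is at most $L_qV(\beta)^{1/2}$ in absolute value. By Hoeffding's inequality, each test rejects $\beta$ with probability at most $2e^{-\lambda^2/4}$. $\square$

From now on $G$ and the law of $(W,X)$ are fixed. "With high probability" means with probability tending to one uniformly over $\Theta$. We say that $\mathcal C_n$ *attains the exponent* $\kappa'$ if, for every $\zeta>0$, with high probability

$$\beta\in\mathcal C_n\subset[\beta-n^{-\kappa'+\zeta},\ \beta+n^{-\kappa'+\zeta}].$$

To study power, let $E'$ denote expectation given the first half of the sample and all the $X_i$. Put $\tau=\beta-b$, $\bar V(b)=E'V(b)$ and

$$M_{ij}(u,u')=E'c\big(X_i,\eta(X_i)+\varepsilon_i+u,\ X_j,\eta(X_j)+\varepsilon_j+u'\big).$$

**Lemma 3.1.** *Under Conditions A1 and A2 there is a constant $C$ such that, with high probability, the following holds for all tests and all $b\in[-n,n]$. Suppose that for each pair,*

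$$\partial_uM_{ij}\ge\alpha_i,\qquad-\partial_{u'}M_{ij}\ge\alpha_j$$

*for almost all $u,u'$ between $0$ and $\tau$. Then the test rejects $b$ provided that*

$$|\tau|\sum_{i\ \mathrm{paired}}\alpha_iv(X_i)\ge C\lambda\{\bar V(b)^{1/2}+\lambda\}. \tag{11}$$

**Proof.** The terms of $S(b)$ are conditionally independent and bounded, and their variances sum to at most $\bar V(b)$. By Bernstein's inequality, outside an event of probability $O(e^{-\lambda^2})$,

$$|S(b)-E'S(b)|\lesssim\lambda\bar V(b)^{1/2}+\lambda^2,\qquad V(b)\lesssim\bar V(b)+\lambda^2 .$$

Take a union bound over the tests and over a grid of $b$ with mesh $N^{-2}$. The functions $S$, $V$, $E'S$ and $\bar V$ have Lipschitz constants $O(nN)$, so the bounds extend to all $b$.

Next, $E'S(b)=\sum E'\{(W_i-W_j)M_{ij}(\tau W_i,\tau W_j)\}$. Center $W_i$ and $W_j$ at their conditional means. By (10), this changes the sum by at most $L_q\bar V(b)^{1/2}$. If $k'\ge\alpha$, then $\operatorname{Cov}(W,k(W))\ge\alpha\operatorname{Var}W$. Applying this to each argument of $M_{ij}$ gives

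$$\operatorname{sign}(\tau)\,E'S(b)\ge|\tau|\sum\alpha_iv(X_i)-L_q\bar V(b)^{1/2}.$$

The lemma follows for $C$ large enough. $\square$

We also need to count the pairs. For $\ell=\ell_*$, at most $2\sqrt n$ observations are left out, so $\sum_{\rm paired}v(X_i)\asymp n$ with high probability.

Suppose instead that $\ell\le1/n$ and $n^2\ell\to\infty$. Given $X_i$, observation $i$ is paired with probability $\asymp n\ell$. Replacing one $X_i$ changes $\sum_{\rm paired}v(X_i)$ by $O(1)$. It changes nothing unless the old or the new value shares an interval with another observation. The sum therefore has mean $\asymp n^2\ell$ and, by the Efron–Stein inequality, variance $O(n^2\ell)$. The same holds with $v$ replaced by 1. With high probability, this sum and the number of pairs are both $\asymp n^2\ell$.

Let $\Gamma(r)=P(|\varepsilon_1-\varepsilon_2|\le r)$, which is positive for every $r>0$.

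**Theorem 3.** *Suppose that Conditions A1 and A2 hold.*

(a) *For every $G$, the interval $\mathcal C_n$ attains the exponent $1/2$.*

(b) *If $\Gamma(r)=r^{\delta+o(1)}$ as $r\downarrow0$, with $0\le\delta<1$, then $\mathcal C_n$ attains the exponent $2s/(1+s\delta)$.*

**Proof.** Coverage is given by Theorem 2. For the score (9), put $z=\eta(X_i)-\eta(X_j)+u-u'$. Almost everywhere,

$$\partial_uM_{ij}=-\partial_{u'}M_{ij}=\frac{P(|\varepsilon_1-\varepsilon_2+z|\le\rho)}{\rho}-\frac{P(|\varepsilon_1-\varepsilon_2+z|\le r)}{r}.$$

If $\rho\ge2(|\tau|+L\ell^s)$, then $|z|\le\rho/2$, and we may take

$$\alpha_i=\Gamma(\rho/2)/\rho-\Gamma(2r)/r .$$

For (a), take $\ell=\ell_*$ and $r=\infty$, and let $\rho$ be the least power of 2 above $2(|\tau|+L)$. The left side of (11) is $\gtrsim n|\tau|/(|\tau|+L)$, and $\bar V(b)\le n$. So every $b$ with $|\tau|\ge n^{-1/2+\zeta}$ is rejected.

For (b), let $\zeta$ be small. By (a), it suffices to consider

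$$n^{-2s/(1+s\delta)+\zeta}\le|\tau|\le n^{-1/3}.$$

Take $\ell\asymp n^{-2/(1+s\delta)+\zeta}$. Then $\ell\le1/n$, $\ell^s\lesssim|\tau|$, and

$$H:=n^2\ell|\tau|^\delta\gtrsim n^\zeta .$$

Choose $\rho\asymp|\tau|$ with $\rho\ge2(|\tau|+L\ell^s)$, and choose $r\asymp\rho n^{\zeta/2}$. Since $\delta<1$, the first term of $\alpha_i$ dominates, and $\alpha_i\ge|\tau|^{\delta-1}n^{-o(1)}$ uniformly in $\tau$. The left side of (11) is thus at least $Hn^{-o(1)}$.

The score vanishes when $|y-y'|\ge r$, so

$$\bar V(b)\lesssim n^2\ell\,\Gamma(2r)\le Hn^{\zeta/2+o(1)}.$$

Since $H\gtrsim n^\zeta$, inequality (11) holds. $\square$

## 4. Estimation of a score function

When $\gamma$ is larger, close pairs are no longer enough, and we estimate $\eta$ and $G$ together. This works because, at resolution $h$, the laws considered below need no more parameters than $\eta$ does, up to a factor $n^{o(1)}$.

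Call $G$ *piecewise monotone* if there is a finite set $B$ such that $G$ has a monotone density on each component of $\mathbb R\setminus B$. Atoms in $B$ are allowed. Every unimodal law is piecewise monotone, however heavy its tails.

**Condition B.** $G$ is piecewise monotone or has finite moments of all orders.

For densities $p_0,p_1$, put

$$\psi[p_0,p_1]=\frac{\sqrt{p_1}-\sqrt{p_0}}{\sqrt{p_1}+\sqrt{p_0}},\qquad 0/0=0 .$$

This function, inequalities of the following kind, and the estimator $\hat p$ below come from the theory of $\rho$-estimation [Baraud and Birgé (2018)]. We include the short arguments that we need.

**Lemma 4.1.** *For any density $p$, the function $\psi=\psi[p_0,p_1]$ satisfies*

$$\int\psi p\le d^2(p,p_0)-\tfrac14d^2(p_0,p_1),\qquad\int\psi^2p\le d^2(p,p_0)+d^2(p,p_1).$$

**Proof.** Let $F=(\sqrt{p_0}+\sqrt{p_1})/2$ and $D=\sqrt p-F$. Then $2\psi F=\sqrt{p_1}-\sqrt{p_0}$ and $\int\psi F^2=0$. Moreover,

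$$2\int\psi FD=\tfrac12d^2(p,p_0)-\tfrac12d^2(p,p_1),$$

$$\int D^2=\tfrac12d^2(p,p_0)+\tfrac12d^2(p,p_1)-\tfrac14d^2(p_0,p_1).$$

For the first inequality, expand $p=(F+D)^2$ and use $|\psi|\le1$. For the second, use $\psi^2p\le2\psi^2F^2+2D^2$. $\square$

Let $T=N^3$. For $1\le m\le n$, let $\mathcal P_m$ consist of the conditional densities

$$p(y|x)=F^2(y-\theta(x))\Big/\int F^2$$

of the following form. The function $\theta$ is constant on each of $m$ equal subintervals of $[0,1]$, with values in $N^{-1}\mathbb Z\cap[-n,n]$. The function $F\ne0$ is a step function supported in $[-T,T]$, with at most $m$ steps, knots in $N^{-1}\mathbb Z$ and heights in $N^{-3}\mathbb Z\cap[0,N]$. Thus $\log|\mathcal P_m|\lesssim m\lambda$.

For $b'\in N^{-1}\mathbb Z\cap[-n,n]$, retain the observations of the first half with $|R_i(b')|\le T$. Summing over them, put

$$\Lambda(p_0,p_1)=\sum_i\psi[p_0(\cdot|X_i),p_1(\cdot|X_i)]\big(R_i(b')\big).$$

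Let $\hat p$ minimize $\max_{p_1\in\mathcal P_m}\Lambda(p_0,p_1)$ over $p_0\in\mathcal P_m$.

For $a\in N^{-1}\mathbb Z\cap(0,1]$, let $\psi_a(x,\cdot)=\psi[\hat p(\cdot|x),\hat p(\cdot-a|x)]$ and define

$$c=\bar\psi_a(x,y)-\bar\psi_a(x',y'),\qquad\bar\psi_a(x,y)=\frac1a\int_0^a\psi_a(x,y+z)\,dz. \tag{12}$$

The tests of the second kind use the bandwidth $\ell_*$ and the scores (12), for all $b'$, $m$ and $a$. The averaging in (12) converts sensitivity to a shift of size $a$ into a derivative, which detects much smaller shifts.

For the rest of this section, assume Conditions A1–A3 and B, with $\gamma>0$. Then $\Omega(0+)=0$, so $G$ has a density $g$. Let $G^\circ$ be $G$ conditioned on $[-T,T]$. By monotonicity of the tails, or by Markov's inequality,

$$G\{T-2n\le|t|\le T+2n\}+\sup_{|u|\le2}\int_{|t|>T}|g(t)-g(t-u)|\,dt\lesssim n/T. \tag{13}$$

Consequently, uniformly in $|u|\le2$,

$$d(G^\circ,G^\circ_u)=\{1+o(1)\}\,d(G,G_u)+O(\sqrt{n/T}). \tag{14}$$

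The quantities $nN/T$ and $\Omega(1/N)$ are smaller than every power of $1/n$. We call such quantities negligible.

**Lemma 4.2.** *Let $h$ be as in (8), let $0<\zeta<1/6$, and take $m=\lceil h^{-1/s}n^{\gamma\zeta/4}\rceil$. Let $b'$ be a grid point nearest to $\beta$, and put $e(x)=d\big(\hat p(\cdot|x),G^\circ_{\eta(x)}\big)$. Then, with high probability,*

$$\int e^2f_0\le h^\gamma n^{\gamma\zeta/4+o(1)} .$$

**Proof.** Replacing $b'$ by $\beta$ changes the law of the sample $(X_i,R_i(b'))$ by a squared Hellinger distance of at most $n\Omega(1/N)$. By (13), the retained observations are then, with high probability, exactly those with $|\varepsilon_i|\le T$. We may therefore treat them as a sample of size $n_1\ge n/4$ with residual law $G^\circ$.

Let $\bar d^2$ be the squared Hellinger distance between conditional densities, integrated against $f_0$. Let $p^*$ be the member of $\mathcal P_m$ closest to the truth, at distance $e_*$. We claim that $e_*^2\le h^\gamma n^{o(1)}$.

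The function $\eta$ is within $O(h)$ of an admissible $\theta$, which costs $O(\Omega(h))$ by (14). It remains to approximate the root density $F$ of $G^\circ$. If $\bar F$ is the average of $F$ over cells of length $w$, then

$$\|F-\bar F\|_2^2\le\frac1w\int_0^w\|F-F(\cdot-u)\|_2^2\,du\le\Omega_{G^\circ}(w).$$

If $G$ has all moments, use dyadic cells with $w\asymp h$ and discard those outside $|t|\le n^{\gamma\zeta/8}$. The discarded mass is negligible, and $o(m)$ steps remain because $s\le1$.

If $G$ is piecewise monotone, use $w=1/N$. Then $\bar F\le\sqrt N$, and $\bar F$ has a bounded number of monotone stretches. Replace values below $N^{-3}$ by zero and round the others down to integer powers of $1+h$. This leaves $O(\lambda/h)=o(m)$ steps, at a squared error of $O(h^2+N^{-3})$.

In both cases, rounding the heights to the grid has negligible effect, and normalizing at most doubles the error. This proves the claim.

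By Lemma 4.1, each term of $\Lambda(p^*,p)$ has mean at most $e_*^2-\bar d^2(p^*,p)/4$ and second moment at most $3e_*^2+2\bar d^2(p^*,p)$. By Bernstein's inequality and a union bound, with high probability,

$$\Lambda(p^*,p)/n_1\le\Delta-\bar d^2(p^*,p)/8\quad\text{for all }p\in\mathcal P_m,$$

where $\Delta\lesssim e_*^2+m\lambda/n$. Since $\Lambda$ is antisymmetric, the definition of $\hat p$ gives

$$\bar d^2(p^*,\hat p)/8-\Delta\le\Lambda(\hat p,p^*)/n_1\le\max_p\Lambda(p^*,p)/n_1\le\Delta .$$

Hence $\bar d^2(p^*,\hat p)\le16\Delta$. Finally, $m/n\asymp h^\gamma n^{\gamma\zeta/4}$ by (8). $\square$

**Theorem 4.** *Under Conditions A1–A3 and B, with $\gamma>0$, the interval $\mathcal C_n$ attains the exponent $\kappa_1$.*

**Proof.** Take $\zeta$, $m$ and $b'$ as in Lemma 4.2. By Theorem 3(a), it suffices to reject every $b$ with $n^{-\kappa_1+\zeta}\le|\tau|\le n^{-1/3}$. Put

$$r=n^{\zeta/2}\max(h,|\tau|).$$

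Since $h\le n^{-1/4}$, we have $r\le n^{-1/6}$. Condition A3, Lemma 4.2 and Markov's inequality show that, with high probability and uniformly in $\tau$,

$$\Omega(|\tau|)+\frac1n\sum_{i\ \rm paired}e^2(X_i)=o(\Omega(r)). \tag{15}$$

By (14), there is a grid point $a\in(0,r]$ such that $D=d(G^\circ,G^\circ_a)$ satisfies $D^2\ge\Omega(r)/3$. We use the score (12) with this $a$.

Fix $x$, and write $p_0=\hat p(\cdot|x)$ and $p_1=\hat p(\cdot-a|x)$. Put

$$k(u)=\int\psi_a(x,\cdot)\,dG^\circ_{\eta(x)+u},\qquad e_u=d(G^\circ_{\eta(x)+u},p_0)=d(G^\circ_{\eta(x)+u+a},p_1).$$

Apply Lemma 4.1 to $\psi[p_0,p_1]$ and to $\psi[p_1,p_0]=-\psi[p_0,p_1]$. Since $D\le d(p_0,p_1)+2e_u$, we get

$$k(u+a)-k(u)\ge\tfrac12d^2(p_0,p_1)-2e_u^2\ge\tfrac14D^2-4e_u^2 .$$

For $|u|\le|\tau|$ we have $e_u^2\lesssim e^2(x)+\Omega(|\tau|)$.

Residuals with $|\varepsilon|>T+2n$ give $\bar\psi_a=0$. By (13), up to a negligible error,

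$$\partial_uE'\bar\psi_a(x,\eta(x)+\varepsilon+u)=G[-T,T]\,\frac{k(u+a)-k(u)}a .$$

In Lemma 3.1 we may therefore take

$$\alpha_i=a^{-1}\big[c_1\Omega(r)-c_2\{e^2(X_i)+\Omega(|\tau|)\}\big]$$

with positive constants $c_1,c_2$. By (15), the left side of (11) is $\gtrsim n|\tau|\Omega(r)/r$.

Jensen's inequality and the second part of Lemma 4.1 give

$$E'\bar\psi_a^2(X_i,R_i(b))\lesssim e^2(X_i)+\Omega(r),$$

so $\bar V(b)\lesssim n\Omega(r)$. Also $n\Omega(r)\ge\lambda^2$ for large $n$. Finally, by (8),

$$\frac{|\tau|\{n\Omega(r)\}^{1/2}}r\ge n^{-\zeta/2-o(1)}\,n^{1/2}\,|\tau|\max(h,|\tau|)^{\gamma/2-1}\ge n^{\zeta/2-o(1)}.$$

The last step holds because $|\tau|\max(h,|\tau|)^{\gamma/2-1}$ increases with $|\tau|$ and $n^{-\kappa_1+\zeta}\le h$. This proves (11). $\square$

## 5. Rate-optimal estimator of $\beta$

It remains to relate the exponent $\delta$ of Theorem 3 to the Hellinger index.

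**Lemma 5.1.** *If $G$ is piecewise monotone with index $\gamma<1/2$, then $\Gamma(r)=r^{2\gamma+o(1)}$.*

Let $\tilde\beta_n$ be any estimator, and let $\hat\beta_n$ be the point of $\mathcal C_n$ nearest to it.

**Theorem 5.** *Suppose that Conditions A1 and A2 hold.*

(a) *Let $G$ have index $\gamma$ and satisfy one of the following:*

- (i) *$G$ is piecewise monotone;*
- (ii) *$G$ has an atom;*
- (iii) *$G$ has moments of all orders and $\gamma\ge1-1/(2s)$.*

*Then $\mathcal C_n$ attains the exponent $\kappa$ in (2). For every $\zeta>0$,*

$$\sup_\Theta P(|\hat\beta_n-\beta|>n^{-\kappa+\zeta})\to0,\qquad\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_\Theta P(|\hat\beta-\beta|>n^{-\kappa-\zeta})\ge\frac13 ,$$

*where the infimum includes estimators that use $G$ and the law of $(W,X)$.*

(b) *Fix $(\beta,\eta)$. If $G$ has finite Fisher information and $\tilde\beta_n$ is $\sqrt n$-consistent, then $P(\hat\beta_n=\tilde\beta_n)\to1$. In particular, if $\tilde\beta_n$ is the efficient estimator of Bhattacharya and Zhao (1997), then $\hat\beta_n$ is asymptotically efficient whenever the conditions of their Theorem 6 also hold.*

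**Proof.** The lower bound in (a) follows from Theorem 1. For the upper bound, note that $\kappa_2>\kappa_1$ exactly when $\gamma<1-1/(2s)$.

If $\gamma\ge1-1/(2s)$, then $\gamma>0$ and $G$ has no atom. So (i) or (iii) holds, and Theorem 4 applies.

If $\gamma<1-1/(2s)$, then $\gamma<1/2$. In case (i), Lemma 5.1 gives $\delta=2\gamma$. In case (ii), both $\Omega$ and $\Gamma$ are bounded away from zero, so $\delta=\gamma=0$. Theorem 3(b) gives the exponent $\kappa_2$ in both cases.

For (b), fix $u>0$. Finite Fisher information makes the laws of the sample at $\beta$ and at $\beta\pm u/\sqrt n$ mutually contiguous. By Theorem 2, both points $\beta\pm u/\sqrt n$ therefore lie in $\mathcal C_n$ with probability tending to one under $\beta$. Since $\mathcal C_n$ is an interval and $u$ is arbitrary, $P(\tilde\beta_n\in\mathcal C_n)\to1$. $\square$

**Remark 2.** If $G$ is known, one can put $F=\sqrt g$ in $\mathcal P_m$ and omit the truncation. The proof of Theorem 4 then does not use Condition B. So, with $G$ known, $\kappa_1$ is the minimax exponent for every law of index $\gamma\ge1-1/(2s)$.

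**Remark 3.** Theorem 5(a) determines the exponent of $n$, but not logarithmic factors or constants. Its upper bound is uniform over $\Theta$ for each fixed $G$. We do not claim that Theorem 1 is sharp for laws without an index, or for laws of small index outside (i) and (ii). The case $s>1$ and multivariate $X$ are not treated.

**Remark 4.** The tests (9), which give the rates faster than $1/n$, are simple to compute. The estimator $\hat p$ behind the tests (12) is defined by an exhaustive search, and we make no claim of computational efficiency for it.

## Appendix

**Proof of Lemma 2.1.** We first show that, for any law $P$ and any $u>0$,

$$u^2I\big(P*\mathcal N(0,u^2)\big)\lesssim\Omega_P(u). \tag{16}$$

We may assume that $P$ has a density $F^2$. Otherwise, convolve it with a normal law and let the variance of that law tend to zero. Let $Z,Z'$ be independent standard normal variables, and put $F_1=F(y-uZ)$ and $F_2=F(y-uZ')$. The smoothed density is $p(y)=EF_1^2$, and

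$$2u\,p'(y)=-E\{(Z-Z')(F_1^2-F_2^2)\}.$$

By the Cauchy–Schwarz inequality,

$$u^2p'^2/p\le E\{(Z-Z')^2(F_1-F_2)^2\}.$$

The integral of the right side over $y$ is at most $E\{(Z-Z')^2\Omega_P(u|Z-Z'|)\}\lesssim\Omega_P(u)$. This proves (16).

Let $p_w$ be the density of $G*\Pi*\mathcal N(0,w)$, and put $I_2(w)=\int p_w''^2/p_w$. Write $p_w=g_1*g_2$, where $g_1$ and $g_2$ are the densities of $G$ and $\Pi$, each convolved with $\mathcal N(0,w/2)$. Then $p_w''=g_1'*g_2'$. So $p_w''/p_w$ is a conditional expectation of the product of two independent scores. By (16),

$$I_2(w)\le I(g_1)I(g_2)\lesssim w^{-2}\,\Omega_G(\sqrt w)\,\Omega_\Pi(\sqrt w). \tag{17}$$

For inequalities like the first one here, see Bobkov (2024).

The heat equation $\partial_wp_w=p_w''/2$ and integration by parts give the classical identity [cf. McKean (1966)]

$$-\frac d{dw}I(p_w)=I_2(w)-\frac13\int\frac{p_w'^4}{p_w^3}.$$

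These operations are legitimate because each $p_w^{(k)}/p_w$ is a conditional expectation of a polynomial in a normal variable, and so has all moments under $p_w$. Since $I(p_w)\le1/w$, we obtain $I(p_{t^2})\le\int_{t^2}^\infty I_2(w)\,dw$.

The heat equation also gives $\|\partial_w\sqrt{p_w}\|_2=I_2(w)^{1/2}/4$. Hence

$$d^2(p_{\sigma^2},p_{t^2})\lesssim\log(t/\sigma)\int_{\sigma^2}^{t^2}wI_2(w)\,dw .$$

By the triangle inequality,

$$\Omega_P(t)^{1/2}\le2d(p_{\sigma^2},p_{t^2})+\tfrac12t\,I(p_{t^2})^{1/2}.$$

Now insert (17) and substitute $w=u^2$. $\square$

**Proof of Lemma 2.2.** The idea is that of the elementary half of Uhlmann's (1976) theorem: a unitary transformation of the variables that are integrated out does not change a marginal density.

Let $\Psi(\theta,z)$ be the square root of the joint density of $\theta$ and $Z$. Let $\hat\Psi(K,z)$ be its unitary Fourier transform in $\theta$. The probability density $\int|\hat\Psi(K,z)|^2dz$ has characteristic function

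$$x\mapsto\iint\Psi(\theta,z)\Psi(\theta+x,z)\,d\theta\,dz=\prod_le^{-x_l^2/(8\sigma_l^2)}\prod_kE\exp\Big(i\omega_k\sum_lc_{kl}x_l\Big).$$

It is therefore the density of the vector $K$ in the lemma.

Change to the coordinates $S=\sum_l\theta_l$ and $\theta'=(\theta_1,\dots,\theta_J)$. Their dual variables are $K_0$ and $(K_l-K_0)_{l\ge1}$. Let $\Psi^u$ be the function whose Fourier transform is

$$e^{-iuK_{\hat l}}\,\hat\Psi=e^{-iuK_0}\,e^{-iu(K_{\hat l}-K_0)}\,\hat\Psi .$$

The first factor on the right shifts $S$ by $u$. The second depends only on the variables dual to $\theta'$, so it acts unitarily in $\theta'$ for fixed $(S,z)$. If $\pi(S,z)$ is the joint density of $S$ and $Z$, then almost everywhere

$$\|\Psi(S,\cdot,z)\|_2^2=\pi(S,z),\qquad\|\Psi^u(S,\cdot,z)\|_2^2=\pi(S-u,z).$$

By the reverse triangle inequality and Plancherel's theorem,

$$E\,d^2(\Pi,\Pi_u)=\iint\Big\{\sqrt{\pi(S,z)}-\sqrt{\pi(S-u,z)}\Big\}^2dS\,dz\le\|\Psi-\Psi^u\|_2^2=2E\{1-\cos(uK_{\hat l})\}.\qquad\square$$

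**Proof of Lemma 5.1.** If $G$ has an atom, then $\gamma=0$ and $\Gamma$ is bounded away from zero. So assume that $G$ has a density $F^2$.

*Upper bound.* For dyadic $r$, put $a_j(r)=G[jr,(j+1)r)^{1/2}$, and let $\Sigma(r)$ be the $\ell^4$ norm of this sequence. Then $\Gamma(r)\le3\Sigma(r)^4$.

The number $a_j(2r)/\sqrt2$ lies between $a_{2j}(r)$ and $a_{2j+1}(r)$. Grouping does not increase the Hellinger distance, so $\sum_j\{a_j(r)-a_{j+1}(r)\}^2\le\Omega(r)$. Therefore

$$\Sigma(r)\le2^{-1/4}\,\Sigma(2r)+\{2\Omega(r)\}^{1/2}.$$

Since $\gamma/2<1/4$, iteration gives $\Sigma(r)\le r^{\gamma/2+o(1)}$. Hence $\Gamma(r)\le r^{2\gamma+o(1)}$.

*Lower bound.* Let $0<u\le r$, and let $k$ be a positive integer. If $[x,x+ku]$ does not meet $B$, monotonicity gives

$$\sum_{j=0}^{k-1}\{F(x+ju)-F(x+(j+1)u)\}^2\le\{F(x)-F(x+ku)\}^2 .$$

Integrating over such $x$ yields

$$k\int_{\operatorname{dist}(y,B)>ku}\{F(y)-F(y+u)\}^2\,dy\le\Omega(kr).$$

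Adding the contribution of the remaining $y$, we obtain

$$\Omega(r)\le\Omega(kr)/k+2G\{y:\operatorname{dist}(y,B)\le2kr\}.$$

Take $k=\lceil r^{-\zeta}\rceil$ with $0<\zeta<1$. The first term on the right is $r^{\gamma+\zeta(1-\gamma)+o(1)}=o(\Omega(r))$. Since $B$ is finite, some interval of length $4kr$ has mass at least $r^{\gamma+o(1)}$. Thus $\Gamma(8r^{1-\zeta})\ge r^{2\gamma+o(1)}$, and letting $\zeta\downarrow0$ completes the proof. $\square$
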